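# Contextual Optimization Under Model Misspecification: An Elementary Proof of Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Bennouna, Zhang, Amin and Ozdaglar showed that their CILO surrogate loss identifies the best decisions available to a misspecified model. Their proof starts from an optimal solution of a constrained problem over all measurable policies. We give a proof that never needs such a solution: add a small multiple of the true cost to the predicted cost, and let the multiple tend to zero. The inequality behind this argument also gives short proofs of their quantitative consistency bound and their generalization bound, with explicit constants.

## 1 Introduction

A dispatcher choosing routes must commit to a decision before its cost is known, using only side information. In the predict-then-optimize approach (Elmachtoub and Grigas, 2022), a model turns this information into a predicted cost vector, and the decision is optimized for that prediction. When no model in the hypothesis set is exact, the most accurate model need not make the best decisions.

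Bennouna, Zhang, Amin and Ozdaglar (2025), hereafter BZAO, introduced the Consistent Integrated Learning and Optimization (CILO) loss for this situation. Their main theorem says that a nondegenerate predictor minimizes this loss exactly when its decision cost is at most a chosen level $\beta$. The proof selects an optimal policy subject to an expectation constraint. This is an infinite-dimensional problem, and the existence of its solution is left implicit. The usual justification is weak compactness in a function space.

We show that it suffices to solve the original decision problem, one context at a time, with a perturbed cost. Appendix A.1 discusses the origins of this idea.

### 1.1 Problem setup

Let $(x,c)\sim P$ be a context in $\mathbb R^k$ and a cost in $\mathbb R^d$, and put $\bar c(x)=\mathbb E(c\mid x)$. The hypothesis set is $\mathcal H=\{\hat c_\theta:\theta\in\mathbb R^m\}$. We take $c$ and each $\hat c_\theta(x)$ to be integrable, so that the expectations below are finite.

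Decisions lie in a compact convex set $W\subset\mathbb R^d$ with more than one point, and $B=\max_{v\in W}\|v\|$. Appendix A.4 covers sets that are not closed. For $u\in\mathbb R^d$, write
$$z(u)=\min_{v\in W}u^\top v,\qquad W^\star(u)=\arg\min_{v\in W}u^\top v .$$
Fix a measurable oracle $w(u)\in W^\star(u)$, such as the minimizer of least norm. A *policy* is a measurable map $p$ from contexts to $W$. Its *cost* is $\mathbb E(c^\top p(x))=\mathbb E(\bar c(x)^\top p(x))$.

The target loss and its optimal value are
$$\ell_P(\theta)=\mathbb E\Big(\max_{v\in W^\star(\hat c_\theta(x))}c^\top v\Big),\qquad \beta^\star=\min_\theta\ell_P(\theta),$$
where, as in BZAO, the last minimum is assumed to exist. We also keep their uniqueness assumption.

**Assumption 1.** Whenever $\hat c_\theta(x)\ne0$ almost surely, $W^\star(\hat c_\theta(x))$ is almost surely a single point.

### 1.2 Our contribution

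We derive three results of BZAO from one inequality, Lemma 1.

- **Consistency (Theorem 2, their main theorem).** The proof uses compactness in $\mathbb R^d$ and dominated convergence. It needs no optimal constrained policy and no strong duality.
- **Generalization (Theorem 3).** A supporting line of a convex function of one variable replaces the minimax exchange over policies, and Danskin's theorem is not needed. We also avoid a factor $\sqrt{\log n}$ that remains in their display (24).
- **Quantitative consistency (Theorem 5, their Theorem 9).** Their separate sensitivity analysis is replaced by running the proof of Theorem 2 without taking the limit.

For Theorem 2, the saving is the removal of the existence step. If an optimal constrained policy is granted as a hypothesis, the argument of BZAO is about as short as ours. For Theorems 3 and 5, our proofs are also much shorter. We include their landscape result (Theorem 4) for completeness, with essentially their proof.

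Section 2 presents the main theorem and the inequality. Section 3 states the other guarantees. All proofs are in the appendix.

## 2 Our approach

**Definition 1 (CILO loss, BZAO).** Call a policy *feasible* if its cost is at most $\beta$. Define
$$\ell_P^\beta(\theta)=\inf_{p\text{ feasible}}\mathbb E\big(\hat c_\theta(x)^\top p(x)\big)-\mathbb E\,z(\hat c_\theta(x)),$$
with $\inf\emptyset=+\infty$.

The subtracted term is the minimum of the same objective over all policies, attained by $w(\hat c_\theta(x))$. Hence $\ell_P^\beta\ge0$. BZAO write the first term as a minimum, which we do not need to know is attained.

**Theorem 2.** *Suppose that Assumption 1 holds, that $\beta\ge\beta^\star$, and that $\hat c_\theta(x)\neq0$ almost surely. Then $\theta$ minimizes $\ell_P^\beta$ if and only if $\ell_P(\theta)\le\beta$. For $\beta=\beta^\star$, such a $\theta$ therefore minimizes $\ell_P^\beta$ if and only if it minimizes $\ell_P$.*

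BZAO also impose an upper bound on $\beta$, which is unnecessary. For $y\in\mathbb R$, define the perturbed policy and the resulting change in optimal value:
$$\pi_y(x)=w\big(\hat c_\theta(x)+y\bar c(x)\big),\qquad h_{\theta,y}(x)=z\big(\hat c_\theta(x)+y\bar c(x)\big)-z\big(\hat c_\theta(x)\big).$$

**Lemma 1.** *For all $\theta$, all $\beta$ and all $y\ge0$,*
$$y\,\mathbb E\big(\bar c(x)^\top\pi_y(x)\big)\ \le\ \mathbb E\,h_{\theta,y}(x)\ \le\ y\beta+\ell_P^\beta(\theta).\tag{1}$$

If the surrogate vanishes, then (1) says that every $\pi_y$ with $y>0$ costs at most $\beta$. As $y\downarrow0$, these policies converge to the predictor's own policy $\pi_0$, so it too costs at most $\beta$. The full proof is in Appendix A.3, and a quantitative version is in Appendix A.2.

## 3 Technical approach and theoretical guarantees

### 3.1 Generalization performance

Let $P_n$ be the empirical distribution of $n$ independent samples from $P$, and let $\beta_{\min}=\mathbb E\,z(\bar c(x))$. As in the proof of BZAO (their display (16)), the sampled costs here are functions of the contexts. Remark 1 in Appendix A.5 shows that the bound can fail otherwise.

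**Theorem 3.** *Suppose that $c=\bar c(x)$ almost surely. Suppose also that, for every $x$, we have $\|\bar c(x)\|\le K$ and $\hat c_0(x)=0$, and that $\theta\mapsto\hat c_\theta(x)$ is $B_\Phi$-Lipschitz. For $\beta>\beta_{\min}$ and $D>0$, put*
$$Y=\frac{2BB_\Phi D}{\beta-\beta_{\min}},\qquad L=2BB_\Phi D\sqrt m+BKY .$$
*For $\delta\in(0,1)$, with probability at least $1-\delta$, every $\theta$ with $\|\theta\|\le D$ satisfies*
$$\ell_P^\beta(\theta)\le\ell_{P_n}^\beta(\theta)+L\sqrt{\frac{3(m+2)+2\log(1/\delta)}{n}} .$$

The boundedness and Lipschitz conditions follow from Assumptions 5 and 6 of BZAO. To recover their form of the bound, note that if $\beta-\beta_{\min}\ge2BK$, then every policy is feasible and $\ell^\beta_P=0$. Otherwise $L\le(2\sqrt m+1)BKY$. So for $\delta\le1/2$, on the event above, $\ell^\beta_{P_n}(\theta)\le\varepsilon$ implies
$$\ell_P^\beta(\theta)\le\varepsilon+O\left(\frac1{\beta-\beta_{\min}}\sqrt{\frac{\log(1/\delta)}n}\right),$$
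with a constant depending only on $m,B,B_\Phi,D,K$.

### 3.2 Tractability

Suppose that some policy is feasible for $P_n$, and write $\ell_{P_n}^\beta=F-G$ for the two terms of Definition 1. The smoothness hypothesis below is Assumption 10 of BZAO, under which they prove the first claim (their Proposition 1).

**Theorem 4.** *If the Jacobian of $\theta\mapsto\hat c_\theta(x)$ is $B_L$-Lipschitz for every $x$, then $\ell_{P_n}^\beta$ is a difference of convex functions. If $\hat c_\theta(x)=\Phi(x)\theta$, then $F$ and $G$ are concave, and every stationary point of $\ell_{P_n}^\beta$ is a global minimizer.*

As in BZAO, stationary means that $F$ and $G$ have a common supergradient. We make no claim about the cost of finding a nonzero stationary point. The proof is in Appendix A.6.

## A Appendix

### A.1 Previous approaches

**Analyzing the CILO loss.** The loss and the guarantees reproved here are due to BZAO. The only earlier proof of consistency that we know is theirs, which also appears in Bennouna et al. (2024). The function $h_{\theta,y}$ and the multiplier bound $Y$ occur in their proof of generalization, but not in their consistency proofs. Our contribution is to derive all three results from (1).

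**Perturbing the predicted cost.** Adding a multiple of the true loss to a predicted score is an idea used by McAllester et al. (2010) and Vlastelica et al. (2020). The closest work is Huang and Gupta (2024), who view the decision loss as a directional derivative of $z$ and build surrogates from finite differences. Our $h_{\theta,y}/y$ is the forward difference that they discuss.

**Classical tools.** The second inequality in (1) is weak Lagrangian duality, the comparison underlying Everett (1963). Combining bounded multipliers with uniform convergence is familiar in constrained learning (Chamon and Ribeiro, 2020). Step 2 of Appendix A.5 is a simple case of chaining (Dudley, 1967).

### A.2 Stronger consistency result

Let $W$ be a polytope. Let $\Delta_\theta(x)$ be the least value of $\hat c_\theta(x)^\top v-z(\hat c_\theta(x))$ over the vertices $v\notin W^\star(\hat c_\theta(x))$, or zero if there are none. BZAO adapt the margin condition of Hu et al. (2022) as follows: for some $\alpha>0$ and $\gamma\ge0$,
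$$\mathbb P\big(0<\Delta_\theta(x)\le\|\theta\|t\big)\le(\gamma t/B)^\alpha\qquad\text{for all }t>0.\tag{2}$$

**Theorem 5.** *Suppose that Assumption 1 holds, that $\|\bar c(x)\|\le K$ for some $K>0$, and that $\beta\ge\beta^\star$. Let $\theta\ne0$ satisfy (2), with $\hat c_\theta(x)\ne0$ almost surely. Then*
$$\ell_P(\theta)\le\beta+\big(1+2BK(2\gamma K)^\alpha\big)\left(\frac{\ell_P^\beta(\theta)}{\|\theta\|}\right)^{\alpha/(1+\alpha)} .$$

For $\|\theta\|$ bounded away from zero, this is Theorem 9 of BZAO, where the nonvanishing condition is their standing Assumption 7. The proof is in Appendix A.7.

### A.3 Proof of Theorem 2

From here on we suppress the argument $x$ and write $\hat c$ for $\hat c_\theta(x)$.

*Proof of Lemma 1.* We have $z(\hat c)\le\hat c^\top\pi_y$, and $\pi_y$ is optimal for the cost $\hat c+y\bar c$. So for every policy $p$,
$$y\,\bar c^\top\pi_y\ \le\ \underbrace{(\hat c+y\bar c)^\top\pi_y-z(\hat c)}_{h_{\theta,y}}\ \le\ y\,\bar c^\top p+\hat c^\top p-z(\hat c).$$
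Take expectations, use $\mathbb E(\bar c^\top p)\le\beta$ for feasible $p$, and take the infimum over such $p$. □

*Proof of Theorem 2.* At any parameter with $\ell_P\le\beta$, the policy $\pi_0$ is feasible, so $\ell_P^\beta=0$. Such parameters exist because $\beta\ge\beta^\star$. Thus $\min\ell_P^\beta=0$, and all of them are minimizers.

Conversely, let $\ell_P^\beta(\theta)=0$. By (1), $\mathbb E(\bar c^\top\pi_y)\le\beta$ for every $y>0$. For each $x$, letting $y\downarrow0$ in
$$(\hat c+y\bar c)^\top\pi_y\le(\hat c+y\bar c)^\top v\qquad(v\in W)$$
shows that every limit point of $\pi_y$ in the compact set $W$ belongs to $W^\star(\hat c)$. By Assumption 1 that set is almost surely $\{\pi_0\}$, so $\pi_y\to\pi_0$ almost surely. Since $|\bar c^\top\pi_y|\le B\|\bar c\|$, dominated convergence gives
$$\ell_P(\theta)=\mathbb E(\bar c^\top\pi_0)=\lim_{y\downarrow0}\mathbb E(\bar c^\top\pi_y)\le\beta.\qquad\square$$

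### A.4 More details about compactness

BZAO state Theorem 2 for a bounded convex set $W$, and their notation presupposes that the minima over policies exist. Either closedness or some such postulate is needed.

**Example 1.** Take $W=([0,1]\times(0,1])\cup\{(1,0)\}$ and $c=(1,0)$. Let $\mathcal H$ consist of the constant predictors $(1,-1)$ and $(0,1)$. Their decisions are unique and cost $0$ and $1$ respectively. Yet at $\beta=\beta^\star=0$, both have surrogate loss zero.

If $W$ is not closed but the minima are postulated, our proof still applies. Let $\pi_0$ and $p$ attain the unconstrained and constrained minima. Then $\pi_0\in W^\star(\hat c)$ almost surely. Otherwise some point of a countable dense subset of $W$ would improve on $\pi_0$ with positive probability, and switching to it there would lower the objective. The first paragraph of the proof is therefore unchanged.

For the converse, let $\pi_y(x)$ be the cheaper of $\pi_0(x)$ and $p(x)$ under the cost $\hat c+y\bar c$, with ties going to $\pi_0(x)$. The displayed inequalities in the proof of Lemma 1 hold for this $\pi_y$ and $p$, and give $\mathbb E(\bar c^\top\pi_y)\le\beta$. The limit argument then takes place in the compact set $\{\pi_0(x),p(x)\}$. Theorem 2 thus holds under either reading.

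### A.5 Proof of Theorem 3

*Proof.* Write $\mathbb E_n$ for expectation under $P_n$.

**Step 1.** We reduce the claim to a bound on sample averages. Fix $\|\theta\|\le D$ and put $\varphi(b)=\ell_P^b(\theta)$ for $b\ge\beta_{\min}$. The policy $w(\bar c)$ is feasible at each such level, and $\|\hat c\|\le B_\Phi D$, so $0\le\varphi\le2BB_\Phi D$.

The function $\varphi$ is nonincreasing. It is also convex, because convex combinations of policies are policies. At the interior point $\beta$ it therefore has a supporting line of slope $-y\le0$:
$$\varphi(\beta)+y\beta\le\varphi(b)+yb\qquad(b\ge\beta_{\min}).$$
Taking $b=\beta_{\min}$ gives $y\le Y$. Next take $b=\mathbb E(\bar c^\top\pi_y)$. The policy $\pi_y$ is feasible at this level, so $\varphi(b)+yb\le\mathbb E\,h_{\theta,y}$. Hence $\ell_P^\beta(\theta)+y\beta\le\mathbb E\,h_{\theta,y}$.

Lemma 1 applied to $P_n$ gives $\mathbb E_nh_{\theta,y}\le y\beta+\ell_{P_n}^\beta(\theta)$. Therefore
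$$\ell_P^\beta(\theta)\le\ell_{P_n}^\beta(\theta)+(\mathbb E-\mathbb E_n)h_{\theta,y}\qquad\text{for some }y\in[0,Y].\tag{3}$$

**Step 2.** We bound the last term uniformly. For $u\in[-1,1]^{m+1}$, let $f_u=h_{\theta,y}$ with $\theta=D(u_1,\dots,u_m)$ and $y=Yu_{m+1}$. Then $f_0=0$. Since $z$ is $B$-Lipschitz, $|f_u-f_{u'}|\le L\|u-u'\|_\infty$.

Expand $u=\sum_{j\ge1}2^{-j}s_j$ with $s_j\in\{-1,1\}^{m+1}$. Let $u^{(j)}$ be the $j$th partial sum, with $u^{(0)}=0$. Then, uniformly in $x$,
$$f_u=\sum_{j\ge1}\big(f_{u^{(j)}}-f_{u^{(j-1)}}\big).$$
As $u$ varies, the $j$th summand ranges over at most $2^{j(m+1)}$ functions, each bounded in absolute value by $L2^{-j}$.

Hoeffding's inequality (Hoeffding, 1963) states that if $|g|\le M$ and $a>0$, then $(\mathbb E-\mathbb E_n)g>M\sqrt{2a/n}$ has probability at most $e^{-a}$. Apply it to every possible $j$th summand with
$$a_j=j(m+2)\log2+\log(1/\delta).$$
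The total failure probability is at most $\sum_j2^{j(m+1)}e^{-a_j}=\delta$. Outside the failure event, every $u$ satisfies
$$(\mathbb E-\mathbb E_n)f_u\le L\sum_{j\ge1}2^{-j}\sqrt{\frac{2a_j}n}\le L\sqrt{\frac{4(m+2)\log2+2\log(1/\delta)}n}.$$
The last step uses concavity of the square root, together with $\sum_j2^{-j}=1$ and $\sum_jj2^{-j}=2$. Since $4\log2<3$, the theorem follows from (3). □

**Remark 1.** The hypothesis $c=\bar c(x)$ cannot be dropped. Let $W=[0,1]$ and $\hat c_\theta\equiv\theta$. Let $x$ be uniform on $[0,1]$, and let $c$ be uniform on $\{-1,3\}$ and independent of $x$. For $\theta=-1$ and $\beta=1/4>\beta^\star=0$, we have $\ell_P^\beta(\theta)=3/4$. The sampled contexts are almost surely distinct, so $p(x_i)=\mathbf 1\{c_i=-1\}$ defines a policy feasible for $P_n$. It shows that $\limsup_n\ell_{P_n}^\beta(\theta)\le1/2$ almost surely.

### A.6 Proof of Theorem 4

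*Proof.* For each policy $p$, the map $\theta\mapsto\mathbb E_n(\hat c_\theta^\top p)$ has a $BB_L$-Lipschitz gradient. It therefore becomes concave after subtracting $q(\theta)=BB_L\|\theta\|^2/2$. Infima of concave functions are concave, so $F-G=(q-G)-(q-F)$ is a difference of convex functions.

In the linear case, $F$ and $G$ are infima of linear functions, so they are concave and positively homogeneous. Let $g$ be a common supergradient at $\theta$. The supergradient inequality at the points $0$ and $2\theta$ gives $F(\theta)=g^\top\theta$, and likewise $G(\theta)=g^\top\theta$. Thus the nonnegative function $\ell_{P_n}^\beta$ vanishes at $\theta$. □

### A.7 Proof of Theorem 5

*Proof.* Almost surely, $\pi_0$ is the unique optimal vertex and $\Delta_\theta>0$. For $y>0$, every other vertex $v$ satisfies
$$(\hat c+y\bar c)^\top(v-\pi_0)\ge\Delta_\theta-2BKy .$$
Hence $\pi_y=\pi_0$ unless $\Delta_\theta\le2BKy$. For $y=s\|\theta\|$ with $s>0$, condition (2) bounds the probability of this exception by $(2\gamma Ks)^\alpha$.

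Put $r=\ell_P^\beta(\theta)/\|\theta\|$. Using $|\bar c^\top(\pi_0-\pi_y)|\le2BK$ and then (1),
$$\ell_P(\theta)\le\mathbb E(\bar c^\top\pi_y)+2BK(2\gamma Ks)^\alpha\le\beta+\frac rs+2BK(2\gamma Ks)^\alpha .$$
Take $s=r^{1/(1+\alpha)}$ if $r>0$, and let $s\downarrow0$ if $r=0$. □
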